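\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newenvironment{proofclaim}{\noindent\emph{Proof of the claim.}}{\hfill$\diamond$\medskip}
\newcommand{\CC}{\textsc{MAPFCC}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\dist}{dist}

\title{An Exchange Argument for Multiagent Path Finding with Communication Constraints on Tree-Like Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a team of agents must reach prescribed vertices of a network within $\ell$ turns. They may not collide, and they must stay in contact using radios of range $d$. Fioravantes, Knop, Křišťan, Melissinos and Opler proved that deciding whether this is possible is fixed-parameter tractable by the treewidth of the network plus $\ell$ plus $d$. Their proof builds a monadic second-order sentence and applies Courcelle's theorem.

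We give a short elementary proof. We view a schedule as a set of disjoint cycles of length $\ell+1$, and show that two partial schedules that look alike from a separator can be exchanged. A refinement removes $d$ from the parameter: on $n$-vertex networks of treewidth $\tw$, the problem can be solved for every $d$ in time $p^{O(p)}n^{O(1)}$, where $p=(\ell+1)(\tw+1)$. We also give a short proof of the same authors' result that, on general networks, the problem is W[1]-hard in the number of agents for $\ell=3$ and $d=1$.
\end{abstract}

\section{Introduction}

In \textsc{Multiagent Path Finding} (\textsc{MAPF} for short), agents walk through a graph from their starting vertices to their targets without colliding. A team of robots often has to stay in touch as well. In \textsc{Multiagent Path Finding with Communication Constraints} (\CC{} for short), two agents can talk when their distance is at most $d$, and after every turn these links must connect the whole team.

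Problems of this kind are hard. When the communication graph is given separately, planning is PSPACE-complete~\cite{Tateo}. Suzuki and Okumura~\cite{SO} recently showed that \CC{} is NP-hard for every fixed $d\ge2$, already with two turns and maximum degree three. It is therefore natural to restrict the network. Without communication, \textsc{MAPF} is fixed-parameter tractable (FPT) by the treewidth $\tw$ plus the number $\ell$ of turns~\cite{FKKMO24}, through Scheffler's algorithm for disjoint paths~\cite{Scheffler}.

Fioravantes, Knop, Křišťan, Melissinos and Opler~\cite{FKKMO26} began the parameterized study of \CC{}. They proved W[1]-hardness in the number of agents, and gave algorithms for few agents and small range on trees and on graphs of bounded degree. Their theorem on tree-like networks~\cite[Theorem~4]{FKKMO26} allows any number of agents: \CC{} is FPT by $\tw+\ell+d$. Its proof, the only one we know of, builds a labeled graph with four kinds of edges and constructs a tree-decomposition of that graph for yes-instances. It then restates feasibility as eight conditions, writes each in monadic second-order logic, and invokes Courcelle's theorem~\cite{Courcelle}.

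\paragraph{Our Contributions.}
Our main contribution is a direct proof of this theorem (Theorem~\ref{thm:main}). It consists of one exchange statement and two counts. The only outside result it uses is the computation of a tree-decomposition of the input graph. No logic and no second decomposition are needed. Nor are there recurrences to verify, since the algorithm only takes unions of partial schedules and discards redundant ones.

Changing one part of the argument gives an explicit running time in which $d$ is no longer a parameter (Theorem~\ref{thm:anyrange}). We also include a short proof of the hardness result of~\cite{FKKMO26} (Theorem~\ref{thm:hard}). The main proof depends on neither addition. We do not revisit the two algorithms for few agents.

Several ingredients are borrowed. Time expansion is standard for \textsc{MAPF}~\cite{YL,FKKMO24}. Our return arcs are oriented versions of the agent edges of~\cite{FKKMO26}, which in turn come from augmented graphs~\cite{ZTN,GOR}. The fact that few agents can cross a small separator underlies both~\cite{Scheffler} and~\cite{FKKMO26}, and we describe paths by their ends as in~\cite{Scheffler}. Truncated distances to a separator are the usual tool for powers of graphs of bounded treewidth~\cite{GW}. Keeping only representative partial solutions is also a familiar technique; see~\cite{BK} for connectivity problems.

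\section{Preliminaries}

An instance $I=\langle G,A,s_0,t,d,\ell\rangle$ of \CC{} consists of a graph $G=(V,E)$ on $n$ vertices, a set $A$ of agents, injective maps $s_0,t\colon A\to V$, and positive integers $d$ and $\ell$. All distances are taken in $G$, and $[m]=\{1,\dots,m\}$. The \emph{communication graph} $D$ on $V$ joins distinct vertices at distance at most $d$. A set $W\subseteq V$ is \emph{$d$-connected} if $D[W]$ is connected.

A \emph{feasible solution} of \emph{makespan} $\mu$ is a sequence of injective maps $s_1,\dots,s_\mu\colon A\to V$ with $s_\mu=t$ such that in each turn $i\in[\mu]$:
\begin{enumerate}
\item $s_i(a)$ is equal or adjacent to $s_{i-1}(a)$ for every agent $a$,
\item no two agents \emph{swap}, that is, traverse one edge in opposite directions, and
\item $s_i(A)$ is $d$-connected.
\end{enumerate}
The question is whether some feasible solution has makespan at most $\ell$. We set aside the trivial case $s_0=t$. Since agents can wait at their targets, we may then ask for makespan exactly $\ell$. If $s_0(A)$ is also required to be $d$-connected, this can be tested beforehand.

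\paragraph{Parameterized Complexity.}
A problem is FPT by a parameter $k$ if it can be solved in time $f(k)\,|I|^{O(1)}$ for a computable $f$. W[1]-hardness is the standard evidence against this. Finding a clique on $k$ vertices is W[1]-hard in $k$~\cite{Cygan}.

\paragraph{Treewidth and Boundaries.}
A \emph{tree-decomposition} of $G$ is a tree whose nodes carry subsets of $V$, called bags. Each edge must lie in some bag, and the bags containing any one vertex must form a nonempty subtree. The treewidth $\tw$ is the least possible size of a largest bag, minus one. A tree-decomposition with bags of size at most $w:=4\tw+5$ can be found in time $2^{O(\tw)}n^2$~\cite[Chapter~7]{Cygan}.

In our algorithms we add a loop at every vertex and count the loops as members of $E$, so that waiting means traversing a loop. For $F\subseteq E$, let $V(F)$ be the set of ends of the edges in $F$. The \emph{boundary} of $F$ is $B=V(F)\cap V(E\setminus F)$. Every walk from $V(F)$ to $V(E\setminus F)$ meets $B$, namely at its first vertex in $V(E\setminus F)$.

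We use the decomposition in the following standard form. For each $e\in E$, attach a new leaf to a node whose bag contains $e$. Root the tree at an original node, make it binary by duplicating bags, delete the subtrees without new leaves, and suppress the nodes with one child. The result is a rooted binary tree $\mathcal T$ whose leaves are the members of $E$. The set $F_\tau$ of leaves below a node $\tau$ has a boundary of size at most $w$, because for an inner node this boundary lies in the bag of $\tau$.

\section{Three Turns are Already Hard}

We first show why some restriction on the network is needed. As in~\cite{FKKMO26}, the agents are forced through four levels. We combine this with the row and column encoding used to reduce \textsc{Clique} to \textsc{Grid Tiling}~\cite[Chapter~14]{Cygan}.

\begin{theorem}[{\cite[Theorem~1]{FKKMO26}}]\label{thm:hard}
With the number of agents as the parameter, \CC{} is W[1]-hard on instances with $\ell=3$ and $d=1$.
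\end{theorem}

\begin{proof}
Suppose we seek a clique on $k$ vertices in a simple graph $H$. The agents are the pairs $(i,j)\in[k]^2$. The \emph{options} of $(i,i)$ are the pairs $(u,u)$ with $u\in V(H)$. For $i\ne j$, the options of $(i,j)$ are the pairs $(u,v)$ with $uv\in E(H)$.

\paragraph{The construction.}
Give agent $(i,j)$ a start $s_{ij}$, a target $t_{ij}$, and a path $s_{ij}\,x_{ij}^{uv}\,y_{ij}^{uv}\,t_{ij}$ for each of its options $(u,v)$. If $i\ne j$, join $x_{ij}^{uv}$ to $x_{ii}^{uu}$ and $y_{ij}^{uv}$ to $y_{jj}^{vv}$. Finally, form four cliques: on all the starts, on all the $x_{ii}^{uu}$, on all the $y_{ii}^{uu}$, and on all the targets.

\paragraph{The equivalence.}
The letters $s,x,y,t$ define four levels. Only the edges of the paths change the level, and they change it by one. In three turns, each agent must therefore follow the path of one of its options, and any such choices are free of collisions and swaps.

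Let $(v_i,v_i)$ be the choice of $(i,i)$. These $k$ agents are always pairwise adjacent. For $i\ne j$, the only neighbor of $x_{ij}^{uv}$ on its level is $x_{ii}^{uu}$, and that of $y_{ij}^{uv}$ is $y_{jj}^{vv}$. So the team is connected after turns $1$ and $2$ exactly when every agent $(i,j)$ chooses $(v_i,v_j)$. These options all exist exactly when $v_1,\dots,v_k$ form a clique on $k$ vertices.
\end{proof}

\section{Algorithms for Tree-Like Networks}

\subsection{Short Communication}

The idea is to close the route of every agent into a cycle. An agent reaches its own target exactly when its cycle has length $\ell+1$, so a partial schedule need not remember who is who. What it must remember is the ends and lengths of its paths, and the places beyond the separator that its groups of agents can reach by radio.

\begin{theorem}[{\cite[Theorem~4]{FKKMO26}}]\label{thm:main}
\CC{} is FPT by $\tw+\ell+d$, for any number of agents.
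\end{theorem}

\begin{proof}
Take a \emph{point} $v_i$ for each $v\in V$ and $0\le i\le\ell$; we say that it lies \emph{over} $v$. We define two kinds of arcs, each \emph{owned} by a member of $E$.
\begin{itemize}
\item For each turn $i\in[\ell]$, an edge $uv$ owns the \emph{moves} $u_{i-1}\to v_i$ and $v_{i-1}\to u_i$. For a loop these are a single move.
\item For each agent $a$, the loop at $s_0(a)$ owns the \emph{return arc} $t(a)_\ell\to s_0(a)_0$.
\end{itemize}
Let $\Omega_F$ be the set of arcs owned by members of $F$. We regard a set $P$ of arcs as a digraph on the points it touches; its paths and cycles are always directed. Let $W_i(P)$ be the set of vertices $v$ such that an arc of $P$ enters $v_i$. Note that $W_i(P)\subseteq V(F)$ when $P\subseteq\Omega_F$. A \emph{plan} is a set $S\subseteq\Omega_E$ such that:
\begin{enumerate}
\item[(P1)] $S$ contains every return arc and no \emph{swap}, that is, no two moves with the same owner and turn,
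\item[(P2)] $S$ is a union of pairwise disjoint cycles of length $\ell+1$, and
\item[(P3)] $W_i(S)$ is $d$-connected for every $i\in[\ell]$.
\end{enumerate}
Every arc increases the subscript by one modulo $\ell+1$. Thus a cycle of length $\ell+1$ consists of the return arc of one agent $a$ and of $\ell$ moves leading from $s_0(a)_0$ to $t(a)_\ell$. Disjointness of the cycles says that the agents do not collide. Hence $I$ is a yes-instance if and only if there is a plan.

Fix $F\subseteq E$ with boundary $B$, where $|B|\le w$. The \emph{interface} of $F$ is the set $Z$ of points touched by both $\Omega_F$ and $\Omega_{E\setminus F}$. Put $m=2(\ell+1)w$.

\begin{claim}\label{cl:interface}
If there is a plan, then $|Z|\le m$.
\end{claim}
\begin{proofclaim}
At most $m/2$ points lie over $B$. Let $v_i\in Z$ with $v\notin B$. All edges at $v$ are on one side of the partition $(F,E\setminus F)$, so some arc touching $v_i$ has an owner on the other side, not incident with $v$. This can only be the return arc of an agent $a$ with $v_i=t(a)_\ell$. The loops at $s_0(a)$ and $t(a)$ are then on different sides, so the cycle of $a$ contains a point over $B$. As the cycles are disjoint, there are at most $m/2$ such agents.
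\end{proofclaim}

Call $P\subseteq\Omega_F$ a \emph{fragment} if it contains every return arc of $\Omega_F$ and no swap, and each of its components is either a cycle of length $\ell+1$ or a path of length at most $\ell$ with both ends in $Z$. If $S$ is a plan, then $S\cap\Omega_F$ is a fragment.

The \emph{shadow} of a set $C\subseteq V(F)$ is $\{y\in V(E\setminus F):\dist(C,y)\le d\}$. The \emph{signature} of a fragment $P$ records:
\begin{enumerate}
\item[(a)] which points of $Z$ it touches, and the first point, last point and length of each of its path components;
\item[(b)] for each $i\in[\ell]$, whether $D[W_i(P)]$ is connected, and the set of shadows of the components of this graph.
\end{enumerate}

\begin{claim}\label{cl:count}
If $|Z|\le m$, there are at most $N=(m\ell+2)^m\,2^{\ell((d+2)^w+1)}$ signatures.
\end{claim}
\begin{proofclaim}
A point of $Z$ is untouched, or is touched but starts no path component, or starts one whose last point and length can be chosen in at most $m\ell$ ways. This bounds (a). For $C\subseteq V(F)$ and $y\in V(E\setminus F)$ we have
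\[
\dist(C,y)=\min_{b\in B}\bigl(\dist(C,b)+\dist(b,y)\bigr).
\]
So the numbers $\min\{\dist(C,b),d+1\}$ for $b\in B$ determine the shadow of $C$. There are thus at most $(d+2)^w$ shadows, which bounds (b).
\end{proofclaim}

Part (b) is designed for the following fact.

\begin{observation}\label{obs:glue}
Let the vertex set of a graph $J$ be the disjoint union of $X$ and $Y$. Whether $J$ is connected is determined by $J[Y]$, by whether $J[X]$ is connected, and by the set of neighborhoods in $Y$ of the components of $J[X]$.
\end{observation}

Indeed, if $Y$ is empty then $J=J[X]$. Otherwise, $J$ is connected exactly when all these neighborhoods are nonempty and turning each into a clique makes $J[Y]$ connected.

\begin{claim}[Exchange]\label{cl:exchange}
Let $S$ be a plan, $P=S\cap\Omega_F$ and $Q=S\setminus\Omega_F$. If a fragment $P'$ has the same signature as $P$, then $P'\cup Q$ is a plan.
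\end{claim}
\begin{proofclaim}
Condition (P1) concerns one owner at a time, so it is inherited from $P'$ and $Q$.

Call a point of a fragment \emph{inner} if it is not an end of a path component. By (P2) for $S$, the set $Q$ touches no inner point of $P$. By (a), the fragments $P$ and $P'$ have the same inner points in $Z$. Since $Q$ can meet $P'$ only in $Z$, it touches no inner point of $P'$ either. Now $P'\cup Q$ arises from $S$ by deleting the cycles of $P$, replacing each path of $P$ by the path of $P'$ with the same first point, last point and length, and adding the cycles of $P'$. As the new inner points avoid $Q$, we again have disjoint cycles of length $\ell+1$. This is (P2).

Fix $i\in[\ell]$, and let $X=W_i(P)$, $X'=W_i(P')$ and $Y=W_i(Q)$. By (P2), both $X$ and $X'$ are disjoint from $Y$. The neighborhood in $Y$ of a component of $D[X]$ or $D[X']$ is the intersection of its shadow with $Y$. Since $D[X\cup Y]$ is connected, (b) and Observation~\ref{obs:glue} show that $D[X'\cup Y]$ is connected. This is (P3).
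\end{proofclaim}

\paragraph{The algorithm.}
Compute $\mathcal T$. If the interface of some $F_\tau$ has more than $m$ points, answer no; this is correct by Claim~\ref{cl:interface}. Otherwise, fill a table for each node $\tau$, from the leaves upwards. Write $\Omega_\tau$ for $\Omega_{F_\tau}$. At a leaf, the \emph{candidates} are all subsets of $\Omega_\tau$, of which there are at most $4^\ell$. At an inner node, they are the sets $P_1\cup P_2$ with $P_1$ and $P_2$ taken from the tables of the two children. Among the candidates that are fragments for $F_\tau$, store one for each signature that occurs. Answer yes if and only if the table of the root contains a plan.

By Claim~\ref{cl:count}, every table has at most $N$ entries. Recognizing fragments and plans, and computing signatures, takes time polynomial in $n$ and $\ell$. The total time is therefore $N^{O(1)}n^{O(1)}$.

A positive answer is clearly correct. For the converse, we show by induction on $\tau$ that \emph{every plan can be changed inside $\Omega_\tau$ into a plan whose part in $\Omega_\tau$ is stored at $\tau$.} First we make this part a candidate. At a leaf it already is one. At an inner node, apply the induction hypothesis to the first child, and then apply it to the second child and the resulting plan. The two changes affect disjoint sets of arcs, so the part in $\Omega_\tau$ is now a candidate. It is also a fragment, so a fragment with its signature is stored at $\tau$, and Claim~\ref{cl:exchange} completes the step. At the root $\Omega_\tau=\Omega_E$, so a plan is stored there whenever one exists.
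\end{proof}

\subsection{Communication of Any Range}

The range $d$ affected the running time only through the number of shadows. We can avoid shadows by relaying every message that crosses the boundary at a vertex $b$ through the agent nearest to $b$. Relaying through nearest terminals appears in Mehlhorn's Steiner tree algorithm~\cite{Mehlhorn}, and guessing the distance from a boundary vertex to the solution is usual for distance domination~\cite{BL}. Here the guess has only $2\ell+1$ possible values, however large $d$ is, because no agent travels farther than $\ell$.

\begin{theorem}\label{thm:anyrange}
\CC{} can be solved in time $p^{O(p)}n^{O(1)}$, where $p=(\ell+1)(\tw+1)$ and the hidden constants do not depend on $d$. In particular, it is FPT by $\tw+\ell$.
\end{theorem}

\begin{proof}
We may assume $d\le n$. We keep the previous proof and change part (b) of the signature. A \emph{guess} $r$ assigns to each $i\in[\ell]$ and $b\in B$ an integer $r_i(b)\ge0$ that differs from $\dist(b,s_0(A))$ by at most $\ell$. If that distance is infinite, we put $r_i(b)=\infty$ instead. There are at most $(2\ell+1)^{\ell w}$ guesses. For a plan $S$, the values $r_i(b)=\dist(b,W_i(S))$ form a guess, which we call \emph{correct} for $S$.

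Given a guess $r$ and a turn $i$, let
\[
K_b=\{v\in V:\dist(v,b)+r_i(b)\le d\}\qquad(b\in B).
\]
For disjoint sets $X\subseteq V(F)$ and $Y\subseteq V(E\setminus F)$, obtain the graph $J(X,Y)$ from the disjoint union of $D[X]$ and $D[Y]$ by turning each $(X\cup Y)\cap K_b$ into a clique. The \emph{label} of a component $C$ of $J(X,\emptyset)$ is $\{b\in B:C\cap K_b\ne\emptyset\}$. The \emph{$r$-signature} of a fragment $P$ consists of (a) and the following:
\begin{enumerate}
\item[(b$'$)] for each $i\in[\ell]$, with $X=W_i(P)$: whether $J(X,\emptyset)$ is connected, the set of labels of its components, and the set $\{b\in B:\dist(b,X)\le r_i(b)\}$.
\end{enumerate}
Distinct components have disjoint labels, possibly empty, so there are at most $2(w+1)^w$ sets of labels. Hence (b$'$) takes at most $(2^{w+2}(w+1)^w)^\ell$ values.

\begin{claim}\label{cl:exchange2}
Let $S$ be a plan, $P=S\cap\Omega_F$ and $Q=S\setminus\Omega_F$, and let $r$ be correct for $S$. If a fragment $P'$ has the same $r$-signature as $P$, then $P'\cup Q$ is a plan.
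\end{claim}
\begin{proofclaim}
The proofs of (P1) and (P2) did not use (b). For (P3), fix $i$ and define $X$, $X'$ and $Y$ as before.

Suppose that $x\in X$ and $y\in Y$ are at distance at most $d$. A shortest path between them contains some $b\in B$. Since $r$ is correct, $r_i(b)$ is at most both $\dist(x,b)$ and $\dist(y,b)$, and so $x,y\in K_b$. Thus $J(X,Y)$ contains $D[X\cup Y]$ and is connected.

In both $J(X,Y)$ and $J(X',Y)$, a component with label $L$ has the neighborhood $Y\cap\bigcup_{b\in L}K_b$ in $Y$. The two graphs also agree on $Y$. By (b$'$) and Observation~\ref{obs:glue}, the graph $J(X',Y)$ is connected.

It remains to show that each nonempty set $(X'\cup Y)\cap K_b$ lies in one component of $D[X'\cup Y]$. Here $r_i(b)$ is finite, so $X\cup Y$ has a vertex within distance $r_i(b)$ of $b$. By the last item of (b$'$), so does $X'\cup Y$. That vertex is within distance $d$ of every vertex of $K_b$, as required.
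\end{proofclaim}

At each node, we now store one candidate fragment for each guess $r$ and each $r$-signature that occurs. The tables have at most
\[
(2\ell+1)^{\ell w}\,(m\ell+2)^m\,\bigl(2^{w+2}(w+1)^w\bigr)^\ell=p^{O(p)}
\]
entries, which gives the running time. In the induction, once the part of the plan in $\Omega_\tau$ is a candidate, we take the guess that is correct for this plan and use Claim~\ref{cl:exchange2} in place of Claim~\ref{cl:exchange}.
\end{proof}

\section{Conclusion}

The tractability of \CC{} for small treewidth and makespan follows from an exchange property of partial schedules, and it holds for every communication range. Two questions remain. First, we made no attempt to optimize the polynomial factor. Can the time in Theorem~\ref{thm:anyrange} be reduced to $p^{O(p)}n$, as for \textsc{MAPF}~\cite{FKKMO24}? Second, our tables contain only signatures that actually occur. It would be useful to know how large they become on networks met in practice.

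\begin{thebibliography}{99}

\bibitem{BK} B.~Bergougnoux and M.~M.~Kant\'e. More applications of the $d$-neighbor equivalence: acyclicity and connectivity constraints. arXiv:1805.11275, 2018.

\bibitem{BL} G.~Borradaile and H.~Le. Optimal dynamic program for $r$-domination problems over tree decompositions. arXiv:1502.00716, 2015.

\bibitem{Courcelle} B.~Courcelle. The monadic second-order logic of graphs. I. Recognizable sets of finite graphs. \emph{Information and Computation} 85(1):12--75, 1990.

\bibitem{Cygan} M.~Cygan, F.~V.~Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{FKKMO24} F.~Fioravantes, D.~Knop, J.~M.~Křišťan, N.~Melissinos and M.~Opler. Exact algorithms and lowerbounds for multiagent path finding: power of treelike topology. In \emph{AAAI 2024}, 17380--17388. arXiv:2312.09646.

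\bibitem{FKKMO26} F.~Fioravantes, D.~Knop, J.~M.~Křišťan, N.~Melissinos and M.~Opler. Exact algorithms for multiagent path finding with communication constraints on tree-like structures. \emph{Journal of Artificial Intelligence Research} 85, Article~36, 2026. arXiv:2412.08556.

\bibitem{GOR} R.~Ganian, S.~Ordyniak and M.~S.~Ramanujan. On structural parameterizations of the edge disjoint paths problem. \emph{Algorithmica} 83(6):1605--1637, 2021.

\bibitem{GW} F.~Gurski and E.~Wanke. The NLC-width and clique-width for powers of graphs of bounded tree-width. \emph{Discrete Applied Mathematics} 157(4):583--595, 2009.

\bibitem{Mehlhorn} K.~Mehlhorn. A faster approximation algorithm for the Steiner problem in graphs. \emph{Information Processing Letters} 27(3):125--128, 1988.

\bibitem{Scheffler} P.~Scheffler. A practical linear time algorithm for disjoint paths in graphs with bounded tree-width. Technical Report 396, TU Berlin, 1994.

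\bibitem{SO} T.~Suzuki and K.~Okumura. Even loose proximity constraints make makespan-optimal unlabeled multi-agent pathfinding hard. arXiv:2611.21277, 2026.

\bibitem{Tateo} D.~Tateo, J.~Banfi, A.~Riva, F.~Amigoni and A.~Bonarini. Multiagent connected path planning: PSPACE-completeness and how to deal with it. In \emph{AAAI 2018}, 4735--4742.

\bibitem{YL} J.~Yu and S.~M.~LaValle. Multi-agent path planning and network flow. In \emph{Algorithmic Foundations of Robotics X (WAFR 2012)}, 157--173.

\bibitem{ZTN} X.~Zhou, S.~Tamura and T.~Nishizeki. Finding edge-disjoint paths in partial $k$-trees. \emph{Algorithmica} 26(1):3--30, 2000.

\end{thebibliography}

\end{document}
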